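# A Short Proof of the Iteration Bound for Constant Potential Primal-Dual Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Tunçel's iteration bound for primal-dual affine scaling algorithms that keep a potential function constant. Let $\rho>0$ be the parameter of the potential function, and assume that a step of size $\alpha$ lowers the centrality measure by at most $M\alpha^2/(1-\alpha)$, where $M\ge1$. From an interior point of constant centrality, the algorithm needs $O(M2^{2t\rho}t/\rho)$ iterations to reduce the duality gap from $2^t$ to $2^{-t}$, provided the steps exist. The only estimate needed for a single step is Bernoulli's inequality. For the infinity-norm and two-norm neighborhoods we verify the assumption with $M=n/2$ and show that the steps exist.

**Keywords:** Linear programming, interior point methods, affine scaling, potential function, iteration complexity.

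## 1 Introduction

In this paper we revisit the complexity of primal-dual affine scaling for linear programming. Monteiro, Adler and Resende [MAR90] showed that short steps in this direction give a polynomial algorithm. Mizuno and Nagasawa [MN93] obtained a polynomial algorithm by requiring that a potential function not increase. Tunçel [Tu92, Tu94] associated with a centrality measure $\delta$ the potential function

$$\psi(x,s;\rho):=\rho\log\left(\frac{x^Ts}{n}\right)-\log\delta(x,s)$$

and kept its value fixed. For a starting point of constant centrality, he proved the bound $O(M2^{2t\rho}t/\rho)$ when $M\ge4$ and $1/(2t)\le\rho\le\sqrt M$. Here $M$ controls the loss of centrality in one step, as in (6) below. This is Theorem 4.1 of [Tu92]. Theorems 3.1 and 5.1 there are its versions for the wide and the two-norm neighborhoods, with $M=n$. Affine scaling with other step rules is analyzed by Potra [Po08] and in Mizuno's notes [Mi10].

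The main work in [Tu92] is to locate a root of the equation that defines the step size. A trial step is proposed and checked by a second-order estimate of the logarithm, with numerical bounds that use the restrictions on $M$ and $\rho$. For the wide neighborhood, a convexity argument over a partition of the indices shows that the root is unique. In the general case the algorithm is told to take a root beyond the trial step.

We do not locate the root. Instead we substitute the defining equation into the bound on the loss of centrality, and compare the step with the centrality of the *new* iterate. This takes one line (Lemma 3.2), and it applies to every root and every $\rho>0$. The framework, the contour equation (5), and the use of that equation to bound the centrality of the iterates from below are Tunçel's. The estimate in Lemma 4.1 is a standard one (see Mizuno, Todd and Ye [MTY93]). Everything we use is proved below. Our comparison is with the text of [Tu92]; we have not examined the proofs in its journal version [Tu94] or in the other works cited.

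## 2 Primal-Dual Affine Scaling Algorithm

Let $A\in\mathbb R^{m\times n}$ have full row rank, with $n\ge2$, and consider

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad(D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

A pair $(x,s)$ is *feasible* if $x$ is feasible for $(P)$ and $(y,s)$ is feasible for $(D)$ for some $y$. The feasible pairs with $x>0$ and $s>0$ form the set $\mathcal F_o$. We write $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and $\mu=x^Ts/n$, and $e$ is the all-ones vector.

The affine scaling direction at $(x,s)\in\mathcal F_o$ is the solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad S\Delta x+X\Delta s=-Xs.\tag{1}$$

Put $x(\alpha):=x+\alpha\Delta x$ and $s(\alpha):=s+\alpha\Delta s$. The last equation in (1) gives

$$x_j(\alpha)s_j(\alpha)=(1-\alpha)x_js_j+\alpha^2\Delta x_j\Delta s_j.\tag{2}$$

The first two give $\Delta x^T\Delta s=0$, so that

$$\mu(\alpha):=x(\alpha)^Ts(\alpha)/n=(1-\alpha)\mu.\tag{3}$$

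A *centrality measure* is a real-valued function $\delta(x,s)$. Its neighborhoods are the sets $\{(x,s)\in\mathcal F_o:\delta(x,s)\ge\pi\}$ for $\pi>0$. With $u:=Xs/\mu$, the measures

$$\min_ju_j,\qquad1-\|u-e\|_\infty,\qquad1-\|u-e\|_2\tag{4}$$

give the wide (one-sided infinity-norm), infinity-norm and two-norm neighborhoods of the central path.

Let $\pi(\alpha):=\delta(x(\alpha),s(\alpha))$ and $\pi:=\pi(0)>0$. By (3), a step $\alpha\in(0,1)$ leaves $\psi$ unchanged exactly when

$$\pi(\alpha)=(1-\alpha)^\rho\pi.\tag{5}$$

We write $\mu_k$ and $\pi_k$ for the values of $\mu$ and $\delta$ at the iterate $(x^k,s^k)$.

**Algorithm:**

> Given $\rho>0$, $t\ge1$ and $(x^0,s^0)\in\mathcal F_o$ with $\pi_0\in(0,1]$ and $(x^0)^Ts^0\le2^t$.
>
> For $k=0,1,\dots$, as long as $(x^k)^Ts^k>2^{-t}$:
>
> 1. Solve (1) at $(x,s)=(x^k,s^k)$.
> 2. If $(x(1),s(1))$ is feasible, return it; it is optimal by (3).
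> 3. Otherwise take any root $\alpha\in(0,1)$ of (5) with $(x(\alpha),s(\alpha))\in\mathcal F_o$, and make this pair $(x^{k+1},s^{k+1})$.

## 3 Analysis and Convergence Results for General Centrality Measures

In this section we assume that there is an $M\ge1$ such that, at every iterate,

$$\pi-\pi(\alpha)\le\frac{M\alpha^2}{1-\alpha}\qquad\text{for all }\alpha\in(0,1).\tag{6}$$

This is the first hypothesis of [Tu92, Lemma 4.1], multiplied by $\pi$. We begin with the existence of a root.

**Lemma 3.1.** *Suppose that $\pi(\hat\alpha)<(1-\hat\alpha)^\rho\pi$ for some $\hat\alpha\in(0,1)$, and that $\pi(\cdot)$ is continuous on $[0,\hat\alpha]$. Then (5) has a root in $(0,\hat\alpha)$.*

**Proof:** By (6), $\pi(\alpha)-(1-\alpha)^\rho\pi\ge\rho\pi\alpha-O(\alpha^2)$, which is positive for small $\alpha>0$. Apply the intermediate value theorem. □

The second hypothesis of [Tu92, Lemma 4.1] says that every $\hat\alpha$ close to 1 satisfies the inequality in Lemma 3.1. For an abstract $\delta$, continuity and the fact that the new point is interior are left implicit there. We check both for the measures (4) in Section 4.

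The next lemma is the whole analysis of one step.

**Lemma 3.2.** *Every root $\alpha\in(0,1)$ of (5) satisfies*

$$\frac{\mu}{\mu(\alpha)}\ge1+\frac{\rho\,\pi(\alpha)}{M}.$$

**Proof:** By Bernoulli's inequality $(1-\alpha)^{-\rho}\ge1+\rho\alpha$, which holds for all $\rho>0$, and then by (5) and (6),

$$\rho\alpha\le(1-\alpha)^{-\rho}-1=\frac{\pi-\pi(\alpha)}{\pi(\alpha)}\le\frac{M\alpha^2}{(1-\alpha)\pi(\alpha)}.\tag{7}$$

Hence $\rho\pi(\alpha)/M\le\alpha/(1-\alpha)=\mu/\mu(\alpha)-1$. □

**Theorem 3.1.** *Let $\rho>0$, $t\ge1$ and $\pi_0\in(0,1]$, and assume (6) with $M\ge1$. Whichever roots it chooses, the algorithm performs at most*

$$\left\lceil\frac{2M\,2^{2t\rho}\,t}{\rho\,\pi_0}\right\rceil$$

*iterations.*

**Proof:** Suppose that iteration $k$ is started, so that $\mu_k>2^{-2t}\mu_0$. The potential is constant and $\mu_i$ decreases, so

$$\pi_i=\pi_0(\mu_i/\mu_0)^\rho>\pi_02^{-2t\rho}\qquad\text{for }0\le i\le k.\tag{8}$$

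Let $\gamma:=\rho\pi_02^{-2t\rho}/M$. Since $\gamma\le\rho4^{-\rho}\le1$, we have $1+\gamma\ge2^\gamma$. Applying Lemma 3.2 to the first $k$ steps gives

$$2^{2t}>\mu_0/\mu_k\ge(1+\gamma)^k\ge2^{\gamma k}.$$

Thus $k<2t/\gamma$, and at most $\lceil2t/\gamma\rceil$ integers $k\ge0$ satisfy this. □

For constant $\pi_0$ this is the bound $O(M2^{2t\rho}t/\rho)$ of [Tu92, Theorem 4.1]. The assumption $t\ge1$ served only to ensure $\gamma\le1$, which also holds for any $t>0$ in the range $\rho\le\sqrt M$ of that theorem.

The following two remarks draw further consequences from (7). They are not needed for the theorems.

**Remark 3.1.** If $\rho\le\sqrt M$, the bound can be sharpened. By (7), $\pi/\pi(\alpha)\ge1+\rho\alpha$ and $1/\alpha\le1+M/(\rho\pi(\alpha))$. Since $\pi(\alpha)\le\pi_0\le1$,

$$\frac1{\pi(\alpha)}-\frac1\pi\ge\frac{\rho}{\pi(\alpha)(\rho+1/\alpha)}\ge\frac{\rho^2}{M+\rho(1+\rho)\pi(\alpha)}\ge\frac{\rho^2}{3M}.$$

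Summing over the steps and using (8), we find that there are at most $\lceil3M(2^{2t\rho}-1)/(\rho^2\pi_0)\rceil$ iterations. For $\rho\ge1/(2t)$ this saves a factor of order $t\rho$.

**Remark 3.2.** If $M\ge4$ and $\rho\le\sqrt M$, the step size bound $\alpha\ge\rho\pi/(2M)$ of [Tu92] holds for every root. Indeed, $\pi(\alpha)\le\pi/(1+\rho\alpha)$ and (6) give $\rho\pi(1-\alpha)\le M\alpha(1+\rho\alpha)$. A root below $\rho\pi/(2M)$ would have $\alpha<1/4$ and $\rho\alpha<1/2$. The left side would then be larger than $3\rho\pi/4$, and the right side smaller.

## 4 Analysis and Convergence Results for Wide and Two-Norm Neighborhoods

We now treat the three measures in (4) together.

**Lemma 4.1.** *Each measure in (4) satisfies (6) with $M=n/2$.*

**Proof:** Let $w_j:=\Delta x_j\Delta s_j/\mu$. By (2) and (3), a step $\alpha\in(0,1)$ moves $u=Xs/\mu$ to

$$u+\frac{\alpha^2}{1-\alpha}\,w.$$

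Each function of $u$ in (4) is 1-Lipschitz in the 1-norm, so it suffices to show that $\|w\|_1\le n/2$. By (1),

$$4(s_j\Delta x_j)(x_j\Delta s_j)\le(s_j\Delta x_j+x_j\Delta s_j)^2=(x_js_j)^2,$$

that is, $w_j\le u_j/4$. Since $e^Tw=0$, $u>0$ and $e^Tu=n$, we get $\|w\|_1=2\sum_{j:\,w_j>0}w_j\le n/2$. □

**Theorem 4.1.** *Let $\delta$ be any measure in (4), and let $\rho>0$ and $t\ge1$. Start from $(x^0,s^0)\in\mathcal F_o$ with $\pi_0>0$ and $(x^0)^Ts^0\le2^t$. Then Step 3 can always be carried out, and the algorithm finds a feasible pair with duality gap at most $2^{-t}$ within*

$$\left\lceil\frac{n\,2^{2t\rho}\,t}{\rho\,\pi_0}\right\rceil$$

*iterations.*

**Proof:** If $(x(1),s(1))$ is infeasible, there is a first $\hat\alpha\in(0,1)$ at which a component of $x(\alpha)$ or $s(\alpha)$ vanishes. There $\mu(\hat\alpha)>0$ and some $u_j$ is zero, so $\pi(\hat\alpha)\le0$ for each measure in (4). Also, $\pi(\cdot)$ is continuous on $[0,\hat\alpha]$. Lemmas 4.1 and 3.1 give a root of (5) in $(0,\hat\alpha)$, and the corresponding pair lies in $\mathcal F_o$.

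The measures (4) never exceed 1, so $\pi_0\le1$. The bound is then Theorem 3.1 with $M=n/2$. □

For constant $\pi_0$, the choices $\rho=1/(2t)$, $\rho=1$ and $\rho=\sqrt n$ give $O(nt^2)$, $O(n2^{2t}t)$ and $O(\sqrt n\,2^{2t\sqrt n}t)$ iterations. In the first case the explicit bound is $\lceil4nt^2/\pi_0\rceil$. Theorem 4.1 therefore contains Theorems 3.1 and 5.1 of [Tu92].

## 5 Conclusion

Under assumption (6), the iteration bound follows from two facts. The centrality of the iterates is proportional to the $\rho$-th power of the duality gap, and each step divides the gap by at least $1+\rho\pi_{k+1}/M$. The first fact is Tunçel's, and the second is Bernoulli's inequality combined with (6). No trial step, second-order expansion, uniqueness of the root, or restriction on $\rho>0$ is needed. For fixed $\rho$ the bound remains exponential in $t$, even in the form of Remark 3.1, and we make no claim that it is tight.
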